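# Complexity of Log-concave Maximum Likelihood Estimation in CAT(0) Orthant Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of phylogenetic trees can be treated as a sample in Billera–Holmes–Vogtmann tree space, where log-concave maximum likelihood gives a consistent density estimator with no tuning parameters. Existing algorithms for this estimator rely on geodesic convex hulls and reach only four taxa. Whether it can be approximated efficiently has been an open problem.

In this paper, we determine the complexity of this approximation problem. For every fixed CAT(0) orthant space, and hence every fixed number of taxa, we give an algorithm that computes no geodesic convex hull. It runs in time polynomial in the sample size, the inverse accuracy and a condition number. When the number of taxa is part of the input, we prove that it is EXPTIME-complete to decide whether the estimator gives a specified topology probability at least 0.99 or at most 0.01. This rules out deterministic polynomial-time algorithms without any unproved hypothesis.

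## 1 Introduction

Phylogenetic analyses usually produce many trees: one per gene, per bootstrap replicate or per posterior draw. Billera–Holmes–Vogtmann (BHV) tree space [3] gives such a collection a geometry in which geodesics are unique and can be found in polynomial time [12]. Concave functions are therefore well defined, and so are log-concave densities.

Takazawa and Sei [14] carried the log-concave maximum likelihood estimator (MLE) of [4] over to tree space, and in [15] they proved its consistency on all CAT(0) orthant spaces. The obstacle to using it is computation. Their algorithm repeatedly forms geodesic convex hulls in the product of tree space with a line, and is available only for three and four taxa. They pose as an open problem the design of algorithms that avoid these hulls or approximate the estimator efficiently [15, Section 3.4].

The Euclidean case suggests that this might be possible. Axelrod, Diakonikolas, Sidiropoulos, Stewart and Valiant [1] approximate the log-concave MLE in randomized time polynomial in the sample size, the inverse accuracy and the dimension. Their method evaluates concave envelopes by linear programming. For orthant spaces, Lubiw, Maftuleac and Owen [10] reduce convex hulls to linear programming in dimension two. In higher dimension, already the hull of three trees can have arbitrarily large dimension [9].

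We answer the question in two parts. Section 3 shows that in any fixed dimension the MLE can be approximated by one convex program on a grid. The main step is an analogue, for orthant spaces, of the Hyers–Ulam theorem [8] that an approximately concave function is close to a concave one. Section 4 shows that the problem is EXPTIME-complete when the number of taxa grows, even at constant accuracy and for samples of binary trees on which the MLE is guaranteed to exist.

## 2 Preliminaries

### 2.1 CAT(0) orthant space

Let $\Omega$ be a flag simplicial complex on a finite set $\mathcal E$ of axes. Two axes are *compatible* if they form a face. The orthant space $\mathcal O$ consists of the points $x\in\mathbb R_{\ge0}^{\mathcal E}$ with $\operatorname{supp}x\in\Omega$. It carries the induced length metric $d$, which is CAT(0) [11].

We write $O_F$ and $\bar O_F$ for the open and closed orthants of a face $F$, and put $p=\max_F|F|$ and $K=|\Omega|\geq 2^p$. The reference measure $\nu$ is Lebesgue measure on the $p$-dimensional orthants. Sums, inner products and the norms $\|\cdot\|$ and $\|\cdot\|_1$ refer to $\mathbb R^{\mathcal E}$. Thus $\|x-x'\|\le d(x,x')$ and $\|x\|=d(x,0)$. The geodesic from $x$ to $x'$ is $\gamma_{x,x'}:[0,1]\to\mathcal O$. Convexity and the hull $\operatorname{conv}$ are geodesic unless stated otherwise.

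In the tree space $\mathcal T_n$, the axes are the clusters, that is, the sets of between $2$ and $n-1$ taxa. Clusters are compatible when they are nested or disjoint. Here $p=n-2$, the maximal faces are the binary topologies, and $K\le 2^p(2n-3)!!$.

We use the following standard facts [2, 11, 12].

* **(F1)** The distance between two geodesics is a convex function of time. In particular, the distance to a convex set is convex.
* **(F2)** A geodesic consists of finitely many Euclidean segments, each in a closed orthant, and is computable in polynomial time. Every coordinate $x_e$ is a convex function.
* **(F3)** The points supported on a given set of axes form a convex subspace. If this set splits into two parts, with every axis of one compatible with every axis of the other, the subspace is a metric product. Its geodesics are then computed factor by factor.

By (F2), the set $\mathcal B=\{x\in\mathcal O:\max_e x_e\le1\}$ is convex. We call the sets $\mathcal B\cap\bar O_F$ its cubes.

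### 2.2 Log-concave maximum likelihood estimator

For a sample $X_1,\dots,X_N$ with closed convex hull $\hat H$, put
$$\ell(\phi)=\frac1N\sum_{i=1}^N\phi(X_i)-\log\int e^\phi\,d\nu .$$
The MLE is a density $\hat f=e^{\hat\psi}$ such that $\hat\psi$ maximizes $\ell$ among upper-semicontinuous concave functions. We denote its law by $\hat P$.

The MLE can fail to exist when a topology is observed too few times [14]. To separate computation from existence, call the sample **$v$-regular** if each $X_i$ is a vertex of a $p$-simplex of volume at least $v>0$ whose vertices are sample points in a common orthant. An i.i.d. sample from any density is almost surely regular for all large $N$. The following bound is obtained as in the Euclidean case [1, 4].

**Proposition 1.** *For a $v$-regular sample in $\mathcal B$, the MLE exists. We may take $\hat\psi$ bounded on $\hat H$ and equal to $-\infty$ elsewhere, and then*
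$$\hat f\le\Gamma_v:=\big(eK(2pN)^p/v\big)^2 .$$

*Proof.* For $y\in\mathbb R^N$, let $h_y$ be the least upper-semicontinuous concave function with $h_y(X_i)\ge y_i$. It equals $-\infty$ off $\hat H$. On $\hat H$ it lies between $\min y_i$ and $\max y_i$, and $|h_y-h_{y'}|\le\|y-y'\|_\infty$.

Replacing $\phi$ by $h_y$ with $y_i=\phi(X_i)$ does not decrease $\ell$. Comparing with the uniform density on $\mathcal B$, we need only consider log-densities $\phi$ of this form with $\ell(\phi)\ge-\log K$. Put $M=\max y_i$ and $\mu=M+\log K\ge0$. Then $\phi\ge M-N\mu$ on $\hat H$.

Take the simplex at a sample point where $\phi=M$, and shrink it toward that point by the factor $1/(1+N\mu)$. On the result, $\phi\ge M-1$. Hence
$$e^{M-1}v\le(1+N\mu)^p\le(2pN)^pe^{\mu/2},$$
which gives $e^M\le e^\mu\le\Gamma_v$. Thus $y$ may be confined to a compact set, on which $\ell(h_y)$ is continuous. ∎

**Lemma 2.** *For a regular sample:*

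1. *$\int g\,d\hat P\le N^{-1}\sum_i g(X_i)$ for every continuous convex $g$.*
2. *$\ell(\hat\psi)=\int\hat f\log\hat f\,d\nu$.*
3. *An upper-semicontinuous log-concave density $f$ with $\ell(\log f)\ge\ell(\hat\psi)-\epsilon$ is within $\sqrt\epsilon$ of $\hat f$ in total variation.*

*Proof.* For the first two claims, differentiate $\ell(\hat\psi-tg)$ at $t=0^+$ and $\ell((1+t)\hat\psi)$ at $t=0$, as in [5]. For the third, the inequality $\ell((\hat\psi+\log f)/2)\le\ell(\hat\psi)$ gives $\int(f\hat f)^{1/2}d\nu\ge e^{-\epsilon/2}$. The total variation distance is therefore at most $(1-e^{-\epsilon})^{1/2}$. ∎

## 3 Approximation of the Log-concave MLE

### 3.1 Stability of concave functions

Call $f$ **$\eta$-concave** if $f(\gamma(t))\ge(1-t)f(\gamma(0))+tf(\gamma(1))-\eta$ for all geodesics $\gamma$ and all $t\in[0,1]$. In $\mathbb R^p$, such a function is within $p\eta$ of its concave envelope, by Carathéodory's theorem [8]. That argument is unavailable here, because a hull is formed by taking geodesics repeatedly and each round may lose another $\eta$.

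**Theorem 3 (Stability).** *Let $0<\delta\le1/2$ and $(p+1)\eta\le\delta^{p+1}$. Let $f:\mathcal B\to\mathbb R$ be $1$-Lipschitz and $\eta$-concave. Put $\rho(x)=\delta^{1+|\operatorname{supp}x|}$, and let $g$ be, on each cube, the Euclidean concave envelope of $f+\rho$. Then*
$$\psi=g-8\delta\|\cdot\|_1$$
*is geodesically concave on $\mathcal B$, and $|\psi-f|\le8p\delta$.*

The proof is in Appendix A. The term $\rho$ raises the lower-dimensional faces, which keeps the points that support the envelope from having very small positive coordinates. The remaining failure of concavity where a geodesic changes orthant is then repaired by subtracting a small multiple of the total branch length.

One consequence is a stopping rule, in every dimension, for the iterative approximation of hulls described in [9].

**Corollary 4.** *Let $\eta,\delta$ be as above and $\emptyset\neq A\subseteq\mathcal B$. If every geodesic between two points of $A$ stays within $\eta$ of $A$, then $\operatorname{conv}A$ lies within $16p\delta$ of $A$.*

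*Proof.* By (F1), $f=-d(\cdot,A)$ is $\eta$-concave. The function $\psi$ of Theorem 3 is at least $-8p\delta$ on $A$, and hence on $\operatorname{conv}A$. ∎

### 3.2 An algorithm without geodesic convex hulls

Rescale the sample to lie in $\mathcal B$. Let $\Gamma\ge1$ be an upper bound for $\hat f$, for example $\lceil\Gamma_v\rceil$. Given $\epsilon\in(0,1)$, set
$$\Lambda=\frac{3pK\Gamma}{\epsilon},\qquad \delta=\frac{\epsilon}{8p^2\Lambda},\qquad \frac1h=\Big\lceil\frac{8p(p+1)}{\delta^{p+1}}\Big\rceil .$$
Let $G$ be the grid of points of $\mathcal B$ with coordinates in $h\mathbb Z$, and let $\lfloor x\rfloor\in G$ denote rounding down. For $x,x'\in G$ and $t\in h\mathbb Z\cap[0,1]$, compute a grid point $\bar\gamma_{x,x'}(t)$ within $ph$ of $\gamma_{x,x'}(t)$.

**Step 1.** Over $y\in\mathbb R^G$ with $y(0)=0$, maximize to within $\epsilon$ the concave function
$$\ell_G(y)=\frac1N\sum_i y(\lfloor X_i\rfloor)-\log\int_{\mathcal B}e^{y(\lfloor x\rfloor)}d\nu(x),$$
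subject to the linear constraints
$$|y(x)-y(x')|\le\Lambda h\quad\text{for adjacent grid points }x,x',\tag{1}$$
$$y(\bar\gamma_{x,x'}(t))\ge(1-t)y(x)+ty(x')-p\Lambda h\quad\text{for all }x,x',t.\tag{2}$$

**Step 2.** On each cube, take the Euclidean concave envelope of the grid values $y(x)+p\Lambda\rho(x)$, and subtract $(\epsilon/p)\|\cdot\|_1$. Call the result $\tilde\psi$, and set $\tilde\psi=-\infty$ off $\mathcal B$.

The integral in Step 1 is a finite sum, and each value of $\tilde\psi$ is given by a linear program.

**Theorem 5.** *For a regular sample, $\tilde\psi$ is concave and $\ell(\tilde\psi)\ge\ell(\hat\psi)-8\epsilon$. The log-concave density proportional to $e^{\tilde\psi}$ is therefore within $\sqrt{8\epsilon}$ of $\hat f$ in total variation. After one pass that rounds and counts the data, the algorithm takes*
$$(K\Gamma/\epsilon)^{O(p^2)}(\log 2N)^{O(1)}$$
*bit operations. It also gives every $\hat P(O_F)$ to within $O(\sqrt\epsilon)$.*

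The proof is in Appendix A. By Proposition 1, the running time on any fixed orthant space is polynomial in $N$, $1/v$ and $1/\epsilon$.

**Remark (Product space setting).** A line is the orthant space of two incompatible axes. Hence $\mathcal T_n\times\mathbb R^m$ is a CAT(0) orthant space, and Theorem 5 also covers external branch lengths.

## 4 Hardness for a Growing Number of Taxa

### 4.1 Main result

We now let $n$ vary. A tree is given by its clusters and their rational lengths, written in binary. EXPTIME is the class of problems solvable in time $2^{\operatorname{poly}(r)}$ on inputs of length $r$.

**Theorem 6.** *Given a regular sample of binary trees in $\mathcal T_n$ and a binary topology $F$, the problem of distinguishing*
$$\hat P(O_F)\ge0.99\qquad\text{from}\qquad\hat P(O_F)\le0.01$$
*is EXPTIME-complete under polynomial-time reductions. It is also EXPTIME-hard to approximate $\ell(\hat\psi)$ within additive error $1$.*

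By the time hierarchy theorem, there is thus a constant $c>0$ such that no deterministic algorithm solves either problem in time $O(2^{r^c})$. A randomized polynomial-time algorithm for approximately sampling from the MLE, as in [1], would imply EXPTIME = BPP.

### 4.2 From convex hulls to likelihood

The geometric part of the reduction is the following statement, proved in Appendix B.

**Proposition 7.** *Fix a language in EXPTIME. From a word of length $r$ one can compute in polynomial time a number $n$, a binary topology $F^*$, a coordinate $w$ of $O^*:=O_{F^*}$, and a finite set $S\subset\mathcal B\subset\mathcal T_n$ containing $0$. Given also a rational $\theta\in(0,1/2]$, one can compute in polynomial time a point $x^*\in\mathcal B$ with $w(x^*)=1$ such that:*

1. *$F^*$ is the only binary topology all of whose clusters occur in $F^*$ or in trees of $S\cup\{x^*\}$.*
2. *If the word is in the language, then $\gamma_{x^*,x^\circ}(\theta)\in\bar O^*$ for some $x^\circ\in\operatorname{conv}S$.*
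3. *Otherwise, $\theta\,w(x)\le2^{\operatorname{poly}(r)}d(x,\bar O^*)^\kappa$ for all $x\in\operatorname{conv}(S\cup\{x^*\})$, where $\kappa>0$ is an absolute constant.*

By property 1, the hull of a sample near these points has very little volume outside $O^*$. This is the phenomenon behind the nonexistence example of [14]. We use it to force the MLE into $O^*$ whenever property 2 holds.

*Proof of Theorem 6.* After rescaling, a regular sample is $v$-regular with $\log(1/v)$ polynomial in the input length. Hence $\log(K\Gamma_v)$ is polynomial, and Theorem 5 with a small constant $\epsilon$ gives membership in EXPTIME. It remains to prove hardness.

**The sample.** Given a point $b$, choose a binary topology $F\supseteq\operatorname{supp}b$. A *group of scale $\xi$ at $b$* consists of the $p+1$ trees $b+\xi\mathbf 1_F$ and $b+\xi\mathbf 1_F+\xi\mathbf 1_{\{e\}}$, $e\in F$. They lie within $2p\xi$ of $b$ and span a simplex of volume $\xi^p/p!$. Our sample consists of:

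* one group of scale $\xi$ at each point of $S$;
* $10^4p(|S|+1)$ groups at $x^*$, with distinct scales in $[\xi/2,\xi]$;
* one group of scale $\zeta$ at $0$ with $F=F^*$, which we call the *seed*.

This sample is regular. The fraction $\lambda$ of its points outside the groups at $x^*$ is at most $10^{-4}/p$. Put $\theta=\lambda/N$. We choose first $\zeta$ and then $\xi<\theta\zeta/(2p)$, both sufficiently small and of the form $2^{-\operatorname{poly}(r)}$. Below, "poly" denotes polynomial bounds that do not depend on $\xi$.

All sample coordinates are at most $2$. By property 1, each binary topology other than $F^*$ has a coordinate that is at most $2\xi$ on the sample, and hence on $\hat H$. Therefore $\nu(\hat H\setminus O^*)\le2^pK\xi$ and $\nu(\hat H\cap O^*)\le2^p$. Jensen's inequality gives $\int_E\hat f\log\hat f\,d\nu\ge\hat P(E)\log(\hat P(E)/\nu(E))$. Applying this to both sets and using Lemma 2, we obtain
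$$\ell(\hat\psi)\ge\big(1-\hat P(O^*)\big)\log(1/\xi)-\operatorname{poly}.\tag{3}$$

**Words outside the language.** By (F1), $\hat H$ lies within $2p\zeta$ of $\operatorname{conv}(S\cup\{x^*\})$. Property 3 lets us choose $\zeta$ so that $w\le1/2$ on $\hat H\cap O^*$. On this set $d(\cdot,x^*)\ge1/2$. Lemma 2 then gives
$$\hat P(O^*)\le\frac2N\sum_i d(X_i,x^*)\le2\big(2p\xi+3\sqrt p\,\lambda\big)\le0.01.$$
By (3), $\ell(\hat\psi)\ge0.98\log(1/\xi)$ once $\xi$ is small enough.

**Words in the language.** Put $u=\max\hat\psi-\hat\psi$. This function is convex and nonnegative, with sample mean $\bar u=\max\hat\psi-\ell(\hat\psi)$. Hence $u\le N\bar u$ on $\hat H$, and some sample point $X^*$ in a group at $x^*$ has $u(X^*)\le\bar u/(1-\lambda)\le(1+2\lambda)\bar u$.

By (F1), some $x'\in\hat H$ is within $2p\xi$ of $x^\circ$. Then $x_1=\gamma_{X^*,x'}(\theta)$ is within $2p\xi$ of $\bar O^*$. Next, $x_2=\gamma_{x_1,\zeta\mathbf 1_{F^*}}(\theta)$ is within $2p\xi$ of a point of $O^*$ whose $p$ branch lengths are all at least $\theta\zeta$. Thus $x_2\in O^*$.

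Let $A\subseteq\hat H$ be the set of points $(1-\theta)x_2+\theta x$ with $x$ in the simplex of the seed. It has volume $(\theta\zeta)^p/p!$. Each of its points is reached from $X^*$ by three geodesic steps of weight $\theta$, so on $A$
$$u\le u(X^*)+3\theta N\bar u\le(1+5\lambda)\bar u .$$
Equivalently, $\hat\psi\ge\ell(\hat\psi)-5\lambda\bar u$ on $A$. Since $\hat P(A)\le1$, it follows that $\ell(\hat\psi)\le5\lambda\bar u+\operatorname{poly}$.

Proposition 1, applied after halving all coordinates, and (3) give $\bar u\le2p\log(1/\xi)+\operatorname{poly}$. Consequently
$$\ell(\hat\psi)\le10^{-3}\log(1/\xi)+\operatorname{poly}.$$
For small enough $\xi$, this gives $\ell(\hat\psi)\le0.002\log(1/\xi)$, and (3) gives $\hat P(O^*)\ge0.99$. Both hardness claims follow. ∎

## 5 Conclusion

The log-concave MLE of a regular sample can be approximated on every CAT(0) orthant space without computing geodesic convex hulls, in time polynomial in $N$, $1/v$ and $1/\epsilon$ when the space is fixed. For a growing number of taxa the problem is EXPTIME-complete, so no deterministic algorithm can scale polynomially.

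Both results are worst-case statements. The grid in Section 3 is too fine for direct practical use, and we do not know whether the exponent $p+1$ in Theorem 3 is optimal. The hard samples contain exponentially short branches. The complexity for well-conditioned or random samples on many taxa remains open.

## Appendix A. Proof of Results in Section 3

### A.1 Lemmas

Call $(F,u,u')$ a *crossing* if $F\in\Omega$ and $u,u'$ are nonzero points of equal norm, supported on axes outside $F$ that are compatible with all of $F$, whose geodesic passes through $0$. By scaling, the rays through $u$ and $u'$ then form a geodesic line. By (F3), for $y,y'\in\bar O_F$ and $\alpha,\alpha'>0$,
$$\gamma_{\,y+u/\alpha,\ y'+u'/\alpha'}\Big(\frac{\alpha'}{\alpha+\alpha'}\Big)=\frac{\alpha y+\alpha'y'}{\alpha+\alpha'}.\tag{4}$$

**Lemma 8.** *Let $g:\mathcal B\to\mathbb R$ be upper-semicontinuous and concave on each cube. Suppose that*
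$$g(y+u)+g(y'+u')\le2g\Big(\frac{y+y'}2\Big)+c\,(\|u\|_1+\|u'\|_1)\tag{5}$$
*for every crossing and all $y,y'\in\bar O_F$ with $y+u,\,y'+u'\in\mathcal B$. Then $\psi=g-c\|\cdot\|_1$ is concave.*

*Proof.* Along a geodesic $\gamma$, the function $\psi$ is continuous and is concave on each Euclidean segment. Let $x=\gamma(t_0)$ be a breakpoint, with support $F$. Near $x$, the space is the product of $\bar O_F$ with the orthant space on the other axes compatible with $F$. Hence, for small $t>0$,
$$\gamma(t_0-t)=x-tz+tu,\qquad\gamma(t_0+t)=x+tz+tu',$$
where $z\in\mathbb R^F$ and $(F,u,u')$ is a crossing. Inequality (5) says that $\psi(\gamma(t_0-t))+\psi(\gamma(t_0+t))\le2\psi(x)$. So the right derivative at $t_0$ is at most the left derivative. ∎

The next lemma is a quantitative form of the Lipschitz majorization used in [5, 15].

**Lemma 9.** *The function $\phi(x)=\sup_{x'}\{\hat\psi(x')-\Lambda d(x,x')\}$ is concave, $\Lambda$-Lipschitz and at least $\hat\psi$. Moreover, $\int_{\mathcal B}e^\phi d\nu\le1+3pK\Gamma/\Lambda$.*

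*Proof.* The first claims follow from (F1) and the triangle inequality.

For a convex set $A\subseteq\mathcal B$, we claim that the points of $\mathcal B\setminus A$ within distance $s$ of $A$ have measure at most $3pKs$. In a $p$-dimensional cube, the points with some coordinate at most $s$ contribute at most $ps$. The others lie in the Euclidean $s$-neighborhood of the part of $A$ in that cube. A convex subset of the cube has surface area at most $2p$, so by the coarea formula they contribute at most $2ps$. This proves the claim.

The set $\{\phi>t\}$ lies within $(\log\Gamma-t)/\Lambda$ of the convex set $\{\hat\psi>t\}$. Therefore
$$\int_{\mathcal B}e^\phi d\nu-1\le\frac{3pK}\Lambda\int_{-\infty}^{\log\Gamma}e^t(\log\Gamma-t)\,dt=\frac{3pK\Gamma}\Lambda .\qquad∎$$

### A.2 Proof of main results

*Proof of Theorem 3.* The function $f+\rho$ is upper-semicontinuous. So is its envelope on a cube, and each value of the envelope is attained by a convex combination of at most $p+1$ *contact points* $q$, at which $g(q)=f(q)+\rho(q)$. Their supports are contained in that of the point they represent. The envelopes on different cubes therefore agree on common faces.

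Applying $\eta$-concavity at most $p$ times gives
$$\sum_i\lambda_if(q_i)\le f\Big(\sum_i\lambda_iq_i\Big)+p\eta\tag{6}$$
for convex combinations of at most $p+1$ points of a cube. Thus $f\le g\le f+2\delta$, and $|\psi-f|\le8p\delta$.

We next show that every contact point satisfies
$$\rho(q)\le4\delta q_e\qquad\text{for all }e\in\operatorname{supp}q.\tag{7}$$
This is clear if $q_e=1$. Otherwise write $q=(1-q_e)q^0+q_eq^1$, where $q^0$ and $q^1$ are obtained by setting coordinate $e$ to $0$ and $1$. Then $\rho(q^0)=\rho(q)/\delta$ and $\rho(q^1)=\rho(q)$. The contact property and the Lipschitz bound give
$$0\ge-2q_e(1-q_e)+(1-q_e)(1/\delta-1)\rho(q),$$
which implies (7).

It remains to verify (5) with $c=8\delta$. Represent $g(y+u)$ by contact points $q_i$ with weights $\lambda_i$. Call $q_i$ *inner* if it lies in $\bar O_F$, and *outer* otherwise. Let $\alpha>0$ be the total outer weight. The weighted mean of the outer points is $\bar y+u/\alpha$ for some $\bar y\in\bar O_F$. Each outer point has a positive coordinate outside $F$, so (7) and the bound $\rho\ge\delta^{p+1}$ yield
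$$(p+1)\eta\,\alpha\le\sum_{\rm outer}\lambda_i\rho(q_i)\le4\delta\|u\|_1 .$$
Together with (6), this gives
$$g(y+u)\le\sum_{\rm inner}\lambda_ig(q_i)+\alpha\big(f(\bar y+u/\alpha)-\eta\big)+8\delta\|u\|_1.\tag{8}$$

The same bound holds for $y'+u'$, with primed quantities. Put $m=(\alpha\bar y+\alpha'\bar y')/(\alpha+\alpha')$. By (4) and $\eta$-concavity, the middle terms of the two bounds sum to at most $(\alpha+\alpha')f(m)\le(\alpha+\alpha')g(m)$.

The inner points of both representations, together with $m$ at weight $\alpha+\alpha'$, lie in $\bar O_F$. They have total weight $2$ and weighted sum $y+y'$. Concavity of $g$ on that cube now gives (5), and Lemma 8 completes the proof. ∎

*Proof of Theorem 5.* Let $\phi$ be the function of Lemma 9, restricted to $\mathcal B$. Then $\ell(\phi)\ge\ell(\hat\psi)-\epsilon$, and the grid values of $\phi-\phi(0)$ satisfy (1) and (2). A uniform change of size $\epsilon$ changes $\ell$ by at most $2\epsilon$. Since $p\Lambda h\le\epsilon$, Step 1 returns $y$ with $\ell_G(y)\ge\ell(\hat\psi)-4\epsilon$.

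Let $f$ be the multilinear interpolant of $y/(p\Lambda)$. It is $1$-Lipschitz by (1). Given $x,x'\in\mathcal B$ and $t\in[0,1]$, round all three down. By (F1) and $\operatorname{diam}\mathcal B\le2p$, the resulting grid point $\bar\gamma$ is within $4ph$ of $\gamma_{x,x'}(t)$. The quantity $(1-t)f(x)+tf(x')$ changes by at most $3ph$. Hence (2) makes $f$ $8ph$-concave, and Theorem 3 applies.

Multilinear interpolation writes $x$ as an average of grid points with supports contained in $\operatorname{supp}x$, and at these points $\rho\ge\rho(x)$. The envelope of $f+\rho$ therefore equals the envelope of its grid values. So $\tilde\psi$ is $p\Lambda$ times the function $\psi$ of Theorem 3. It is concave and within $2\epsilon$ of $y(\lfloor\cdot\rfloor)$, which gives $\ell(\tilde\psi)\ge\ell(\hat\psi)-8\epsilon$. Lemma 2 gives the total variation bound, and orthant probabilities can be read from the finite sums for $e^{y(\lfloor\cdot\rfloor)}$.

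Finally, $1/h=(K\Gamma/\epsilon)^{O(p)}$ and $|G|\le Kh^{-p}$, and there are $O(|G|^2/h)$ constraints. In the supremum norm, the feasible polytope contains the ball of radius $\Lambda h/2$ and lies in the ball of radius $p\Lambda$, and $\ell_G$ is $2$-Lipschitz. The ellipsoid method [7] gives the stated running time. ∎

## Appendix B. Proof of Results in Section 4

### B.1 Proof strategy

We prove Proposition 7 by simulating a game of exponential length inside a convex hull. Each rule of the game is one point of $S$, and a move is a geodesic step toward that point. This resembles the way Tartar's configurations generate separately convex hulls [16]. Steps that mix incompatible states of the game increase a concave *defect* $D$. We show that inequalities valid for honest play hold on the entire hull up to a fixed power of $D$.

We use the following theorem.

**Theorem 10 (Goldwasser, Kalai and Rothblum [6]).** *Every language in P has a public-coin interactive proof, with perfect completeness and soundness $1/2$, whose verifier runs in polynomial time and logarithmic space.*

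### B.2 A maximum principle

The next lemma patches local convex functions together by adding a small quadratic, in the manner of Richberg [13].

**Lemma 11.** *Let $H=\operatorname{conv}S$ in a CAT(0) orthant space, let $C\ge1$ and $\kappa\in(0,1]$, and suppose that $\|x\|\le C$ on $S$. Let $D:H\to[0,\infty)$ be concave, and let $f:H\to(-\infty,C]$ satisfy $f\le0$ on $S$. When $f(x)>0$, put*
$$U_x=\{x'\in H:\ C(\|x'-x\|+D(x'))^\kappa\le f(x)\}.$$
*Suppose that whenever $x\in U_x$ there is a convex $g:H\to(-\infty,C]$ with*
$$g(x)\ge f(x)-CD(x)^\kappa\qquad\text{and}\qquad g\le f+CD^\kappa\ \text{ on }U_x.$$
*Then $f\le(3+(2C)^{b+1})D^{1/(b+1)}$ on $H$, where $b=(4+2/\kappa)/\kappa$.*

*Proof.* Fix $\tau\in(0,1]$ and set
$$r=\tfrac12(\tau/C)^{1/\kappa},\qquad\mu=\tau/C^2,\qquad\eta=\mu r^2/4,\qquad\rho=(\eta/C)^{1/\kappa}.$$
Then $\eta\le\tau/16$ and $(\tau/2C)^b\le\rho\le r$. Put $\Psi=f+\mu\|\cdot\|^2-2CD/\rho$ and $M=\sup_H\Psi$. We claim that $M\le3\tau$.

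Suppose not, and choose $x$ with $\Psi(x)>M-\eta$. Then $f(x)>\tau$ and $D(x)\le\rho$. Let $V=\{x'\in H:\|x'-x\|\le r\}$. Every point of $V$ with $D\le\rho$ lies in $U_x$, including $x$ itself. With $g$ as in the hypothesis, define
$$G(x')=g(x')+\mu\big(2\langle x,x'\rangle-\|x\|^2\big)-2CD(x')/\rho .$$
This function is convex by (F2), since $x$ has nonnegative coordinates. Also $G(x)>M-2\eta$.

For $x'\in V$, either $D(x')>\rho$ and $G(x')\le0$, or
$$G(x')\le\Psi(x')+\eta-\mu\|x'-x\|^2 .$$
Hence $G\le M-3\eta$ where $\|x'-x\|=r$. The same bound holds on $S\cap V$, because $\Psi\le\tau$ on $S$.

Let $Z=\{x'\in V:G(x')>M-3\eta\}$. Consider a geodesic with endpoints in $H\setminus Z$. At both ends of each maximal subarc in $V$ we have $G\le M-3\eta$, so by convexity the geodesic avoids $Z$. Thus $H\setminus Z$ is convex and contains $S$ but not $x$, a contradiction.

We conclude that $f\le3\tau+2C(2C/\tau)^bD$. If $0<D\le1$, take $\tau=D^{1/(b+1)}$. If $D=0$, let $\tau\to0$. If $D>1$, the assertion follows from $f\le C$. ∎

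### B.3 The game

Pad the input word to exponential length, so that the language lies in P, and apply Theorem 10. The verifier needs only a counter to simulate the padding. It therefore uses polynomial space and exponential time in the original input length. We simulate it by a one-tape machine with polynomially many binary cells, say $k$. The prover becomes a player who sees all past coins.

A *head* $q$ records the internal state, the position and the scanned bit, so there are polynomially many heads. A *configuration* $c$ consists of a head $q(c)$ and the bits in the $k-1$ unscanned cells. At each step the player chooses an applicable rule, of one of three kinds.

* A *stationary rule* replaces a head by another at the same cell.
* A *coin rule* replaces a head by one of two others at the same cell, each with probability $1/2$.
* A *move rule* applies to a given head at cell $i$ when a given cell $j\ne i$ holds a given bit. It leaves a specified bit in cell $i$ and passes to a specified head at cell $j$.

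The machine starts from a head $q_0$ and first overwrites its tape with the input. It clears the tape before accepting, so there is one accepting configuration $c_{\rm acc}$. From any configuration with head $q_0$, the following holds. For a word in the language, the player can force $c_{\rm acc}$ within $T=2^{\operatorname{poly}}$ steps, whatever the coins. For other words, no strategy reaches $c_{\rm acc}$ with probability above $1/2$.

Give each rule private copies of its heads, joined to the originals by chains of two stationary rules, and add a new initial head. We may then assume:

* **(M1)** Two rules share at most one head. Any set of heads that pairwise occur in a common rule is contained in a single rule.
* **(M2)** Each head occurs in at least one rule and in at most one move rule.
* **(M3)** The head $q_0$ occurs only in one stationary rule $q_0\to q_1$.

Let $\pi(c)$ be one minus the optimal probability of reaching $c_{\rm acc}$ from $c$. Then $\pi(c_{\rm acc})=0$, and
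$$\pi(c)\le\mathbb E\,\pi(c')\tag{9}$$
whenever $c'$ is the outcome of applying a rule to $c$.

Let $I$ consist of all heads and all pairs $(i,b)$ of a cell and a bit. Let $\iota(c)\in\{0,1\}^I$ indicate the head and the unscanned bits of $c$, so that $\|\iota(c)\|=\sqrt k$. For a rule $R$, the vector $\Delta_R=\iota(c)-\mathbb E\,\iota(c')$ does not depend on the configuration $c$ to which $R$ is applied.

The *forbidden pairs* in $I$ are the pairs $(i,0),(i,1)$ and the pairs of heads with no common rule. A subset of $I$ is *admissible* if it contains no forbidden pair.

A rule $R$ and a string in $\{0,1\}^k$ determine a *sheet*: the two or three configurations whose heads occur in $R$ and whose unscanned bits are read from the string. The supports of their vectors $\iota(c)$ have admissible union. A configuration together with its outcomes under a rule forms a sheet, which we call *legal*.

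### B.4 The trees

Let $Y$ be the product of the following orthant spaces:

* a line with coordinate $m_\alpha$ for each $\alpha\in I$;
* four $3$-spiders (three half-lines joined at the origin) for each forbidden pair $(\alpha,\beta)$, indexed by $\sigma\in\{+,-\}^2$ and with leg coordinates $A_\sigma,B_\sigma,E_\sigma$;
* a quadrant with coordinates $z,y$, with a half-line with coordinate $a$ attached at its origin;
* a half-line with coordinate $w$.

To realize $Y$ in tree space, give each factor except the last its own block of five taxa, labeled $1,\dots,5$. Let $F^*$ contain the clusters $12$, $34$, $1234$ of every block, the blocks themselves, and the clusters of a fixed binary tree on the blocks. Let $w$ be the length of the first block's cluster. For the other factors use these clusters:

| Factor | Clusters |
|---|---|
| line | $135,\ 145$ |
| $3$-spider | $135,\ 145,\ 235$ |
| quadrant with half-line | $z=13,\ y=1234,\ a=145$ |

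By (F3), $Y$ is then a convex subspace of $\mathcal T_n$. In each block, the only three pairwise compatible proper clusters among those used by $Y$ or $F^*$ are $12,34,1234$. This proves property 1 of Proposition 7. The only coordinates of $Y$ that belong to $F^*$ are $y$ and $w$.

For $m\in\mathbb R^I$ with admissible support, let $\Xi(m)\in Y$ have line coordinates $m$ and
$$A_\sigma=(\sigma_1m_\alpha)^+,\quad B_\sigma=(\sigma_2m_\beta)^+,\quad E_\sigma=(\sigma_1m_\alpha+\sigma_2m_\beta)^-,$$
$$z=m_{q_1}^+,\quad a=m_{q_1}^-,\quad y=w=0 .$$
If the supports of $m$ and $m'$ have admissible union, then $\Xi$ maps the segment between them to the geodesic from $\Xi(m)$ to $\Xi(m')$. Indeed, in each factor the image moves at constant velocity along a line. Put
$$S=\{0,\ \Xi(\iota(c_{\rm acc}))\}\cup\{\Xi(\Delta_R):R\text{ a rule}\}.$$
Fix a configuration $c_0$ with head $q_0$, and put $s_0=\theta/((1-\theta)(T+1))$. Let $x^*$ be obtained from $\Xi(-s_0\iota(c_0))$ by setting $y=w=1$. Write $H=\operatorname{conv}S$ and $H^*=\operatorname{conv}(S\cup\{x^*\})$.

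### B.5 Proof of property 2

If the player can force $c_{\rm acc}$ from $c$ within $t$ steps, then $\Xi(\iota(c)/(t+1))\in H$. For $c=c_{\rm acc}$ this holds because $0\in S$. Otherwise it follows by induction from
$$\frac{\iota(c)}{t+1}=\frac1{t+1}\Delta_R+\frac t{t+1}\,\mathbb E\,\frac{\iota(c')}t,$$
where $R$ is the player's first rule, since all supports involved belong to one sheet.

For a word in the language, we may therefore take $x^\circ=\Xi(\iota(c_0)/(T+1))$. By the choice of $s_0$, the point $\gamma_{x^*,x^\circ}(\theta)$ has $y=w=1-\theta$ and all other coordinates zero. It lies in $\bar O^*$. ∎

### B.6 Proof of property 3

Define the defect on $Y$ by
$$D=\sum_{(\alpha,\beta),\,\sigma}\big(\sigma_1m_\alpha+\sigma_2m_\beta-A_\sigma-B_\sigma+E_\sigma\big)+\big(z-a-m_{q_1}\big).$$
Comparing slopes at the origin of each factor shows that every summand is concave. Every summand also vanishes on $S\cup\{x^*\}$. On $H^*$, each therefore lies between $0$ and $D$.

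Below, $C$ is bounded by a fixed polynomial in the input length, and $\kappa\in(0,1]$ is an absolute constant. Neither depends on $\theta$. Since $D\le C$ on $H^*$, we may increase $C$ and decrease $\kappa$ from line to line. We apply Lemma 11 four times.

**Step 1: points of $H$ are close to sheets.** Fix a forbidden pair and let
$$f=\max\big\{|m_\alpha|\,\mathbf 1[\text{some }B_\sigma>0],\ \ |m_\beta|\,\mathbf 1[\text{some }A_\sigma>0]\big\}.$$
This vanishes on $S$. Let $x\in U_x$. By symmetry we may assume $m_\alpha,m_\beta\ge0$ at $x$. Then $A_{++}+B_{++}\ge f-D\ge f/2$ at $x$. Exchanging the roles of $\alpha$ and $\beta$ if necessary, we may assume $A_{++}>0$ throughout $U_x$.

Take the convex function $g=m_\beta+B_{+-}$. At a point of $U_x$ with $B_{+-}=0$, we have $g=m_\beta\le f$. At any other point of $U_x$, we have $B_{+-}\le m_\alpha-m_\beta$, so $g\le m_\alpha\le f$.

At $x$, either $f=m_\beta\le g$, or $f=m_\alpha>m_\beta$ and some $B_\sigma>0$. In the second case $\sigma_1m_\alpha+\sigma_2m_\beta>0$, which forces $\sigma=(+,-)$, and then $g\ge m_\alpha-D$. Lemma 11 gives $f\le CD^\kappa$.

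Whenever $|m_\alpha|+|m_\beta|>D$, some $A_\sigma$ or $B_\sigma$ is positive. We conclude that
$$\min(|m_\alpha|,|m_\beta|)\le CD^\kappa\quad\text{on }H.\tag{10}$$

Put $s=\sum_qm_q$, the sum over all heads. The linear relations
$$s\ge0,\qquad m_{(i,0)}+m_{(i,1)}=\sum_{q\text{ not at cell }i}m_q\tag{11}$$
hold on $S$, and hence on $H$.

For $x\in H$, the heads with $|m_q|$ above the bound in (10) lie in one rule $R(x)$, by (M1). At each cell choose a bit $b$ maximizing $|m_{(i,b)}|$. These choices define the *sheet of $x$*. For $c$ in this sheet put $t_c=m_{q(c)}$, and adjust one coefficient so that $\sum_ct_c=s$. By (10) and (11), the vector $\bar m=\sum_ct_c\iota(c)$ satisfies
$$\|\bar m-m\|\le CD^\kappa .\tag{12}$$
In particular $\bar m=m$ on $S$. Moreover, by enlarging $C$ in Lemma 11, we can make $\bar m$ and $s$ vary over $U_x$ by less than $f(x)$ divided by any prescribed polynomial. We use this in the next two steps.

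**Step 2: when $s$ is small, $\bar m$ is close to a nonnegative multiple of a rule.** Let
$$f=\operatorname{dist}\big(\bar m,\mathbb R_{\ge0}\Delta_{R(x)}\big)-\sqrt k\,s,$$
with Euclidean distance in $\mathbb R^I$. Then $f\le0$ on $S$.

If $f(x)>0$, then $\sqrt k\sum_c|t_c|\ge\|\bar m\|\ge f(x)+\sqrt k\,s$. Since $\sum_ct_c=s\ge0$, there are a positive and a negative coefficient of absolute value at least $f(x)/(4\sqrt k)$. When $x\in U_x$, these two head coordinates of $\bar m$ remain nonzero on $U_x$. By (M1), the rule is then constant on $U_x$.

By (12), the convex function $g=\operatorname{dist}(m,\mathbb R_{\ge0}\Delta_{R(x)})-\sqrt k\,s$ meets the hypothesis of Lemma 11. Thus for every $x\in H$ there is $t\ge0$ with
$$\|\bar m-t\Delta_{R(x)}\|\le\omega:=\sqrt k\,s+CD^\kappa .\tag{13}$$

**Step 3: the hull contains only nearly winning positions.** Let $f=\sum_ct_c\pi(c)$, summed over the sheet of $x$. By (13),
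$$f\le3\omega+t\sum_c(\Delta_{R(x)})_{q(c)}\,\pi(c).$$
The last sum is at most $1$. If $t>\omega$, the sheet is legal. This is automatic for stationary and coin rules. For a move rule it holds because both tape coordinates of $\Delta_{R(x)}$ must be nonzero in $\bar m$. The sum is then at most $0$, by (9). In all cases $f\le4\omega$. Together with $\pi(c_{\rm acc})=0$, this shows that $f\le0$ on $S$.

Let $x\in U_x$. For large enough $C$, the bound $f\le4\omega$ gives $s(x)\ge f(x)/(8\sqrt k)$. Choose $c$ with $t_c\ge s(x)/3$. On the support of $\iota(c)$, every coordinate of $\bar m(x)$ equals $t_c$ or $s(x)$. These coordinates and $s$ therefore stay positive on $U_x$.

For $x'\in U_x$, the sheet of $x'$ thus contains a configuration $c'$ with head $q(c)$ and a positive coefficient. By the same observation, $\bar m(x')$ is positive on the support of $\iota(c')$ as well. Its support is admissible, so $c'=c$. Hence all sheets arising on $U_x$ contain $c$.

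Let $\mathcal N$ be the union of all sheets containing $c$. By (M1) and (M2), its configurations have distinct heads, with one possible exception. A move rule contributes two configurations $c^0,c^1$ that differ only in the bit at the cell $i$ scanned by $c$. Within $\mathcal N$, the coordinate $(i,1)$ occurs only in $\iota(c^1)$. Define the linear function
$$g(m)=\sum_{c'\in\mathcal N\setminus\{c^1\}}\pi(c')\,m_{q(c')}+\big(\pi(c^1)-\pi(c^0)\big)m_{(i,1)},$$
omitting $c^1$ and the last term if there is no move rule. Then $g(\iota(c'))=\pi(c')$ for all $c'\in\mathcal N$, so $f=g(\bar m)$ on $U_x$. By (12) and Lemma 11,
$$\sum_ct_c\pi(c)\le CD^\kappa\quad\text{on }H.\tag{14}$$

Now suppose that the word is outside the language. If $\bar m_{q_0}>0$, then $R(x)$ is the initial rule. By (M3), $\pi$ takes the same value, at least $1/2$, on both configurations of the sheet. So (14) gives $\bar m_{q_0}+\bar m_{q_1}\le CD^\kappa$. Since $-m_{q_1}\le a+D$, we obtain
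$$m_{q_0}-a\le CD^\kappa\quad\text{on }H.\tag{15}$$
If $\bar m_{q_0}\le0$, then (15) follows directly from (12).

**Step 4: adding $x^*$.** The function $d(\cdot,H)-\|x^*\|\,w$ is convex on $Y$ and nonpositive on $S\cup\{x^*\}$. Hence $d(\cdot,H)\le Cw$ on $H^*$.

For $\vartheta\in(0,\pi/2]$, consider the function
$$z\cos\vartheta+y\sin\vartheta-a-m_{q_1}-w\sin\vartheta .$$
It is concave, because its slope into the quadrant is at most $1$ and its slope into the attached half-line is $-1$. It is at least $\cos\vartheta-1\ge-\sin^2\vartheta$ on $S\cup\{x^*\}$, and therefore on $H^*$. Thus $(w-y)\sin\vartheta\le D+\sin^2\vartheta$. Optimizing over $\vartheta$ and using $w\le1$ gives $w\le y+2\sqrt D$.

Put $f=m_{q_0}+s_0w-a$, which is nonpositive on $S\cup\{x^*\}$. The functions $m_{q_0}-a$ and $D$ are $C$-Lipschitz. So (15) and the two preceding estimates give
$$f\le C(y+D)^\kappa\quad\text{on }H^*.$$

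Apply Lemma 11 to $H^*$ with this $\kappa$ and a constant at least four times as large. If $x,x'\in U_x$, then $\|x'-x\|+D(x')\le(y(x)+D(x))/4$. Taking $x'=x$ gives $D(x)\le y(x)/3$, and $y(x)>0$ because $f(x)>0$. It follows that $y>0$, and hence $a=0$, throughout $U_x$. There $f$ equals the affine function $g=m_{q_0}+s_0w$. Lemma 11 now yields
$$s_0w\le|m_{q_0}|+a+CD^\kappa\quad\text{on }H^*.$$

Each of $m_{q_0}$, $a$ and $D$ is a linear combination of branch lengths outside $F^*$, so each is at most $C\,d(\cdot,\bar O^*)$ in absolute value. Since $s_0\ge\theta/(T+1)$, we conclude that $\theta w\le C(T+1)\,d(\cdot,\bar O^*)^\kappa$ on $H^*$. This proves property 3 and completes the proof of Proposition 7. ∎

## References

1. B. Axelrod, I. Diakonikolas, A. Sidiropoulos, A. Stewart and G. Valiant. A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. *NeurIPS*, 2019. arXiv:1907.08306.
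2. M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.
3. L. J. Billera, S. P. Holmes and K. Vogtmann. Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27, 2001.
4. M. Cule, R. Samworth and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Stat. Soc. B* 72, 2010.
5. L. Dümbgen, R. Samworth and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* 39, 2011.
6. S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM* 62(4), 2015.
7. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
8. D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proc. Amer. Math. Soc.* 3, 1952.
9. B. Lin, B. Sturmfels, X. Tang and R. Yoshida. Convexity in tree spaces. *SIAM J. Discrete Math.* 31, 2017.
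10. A. Lubiw, D. Maftuleac and M. Owen. Shortest paths and convex hulls in 2D complexes with non-positive curvature. *Comput. Geom.* 89, 2020.
11. E. Miller, M. Owen and J. S. Provan. Polyhedral computational geometry for averaging metric phylogenetic trees. *Adv. Appl. Math.* 68, 2015.
12. M. Owen and J. S. Provan. A fast algorithm for computing geodesic distances in tree space. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 8, 2011.
13. R. Richberg. Stetige streng pseudokonvexe Funktionen. *Math. Ann.* 175, 1968.
14. Y. Takazawa and T. Sei. Maximum likelihood estimation of log-concave densities on tree space. *Stat. Comput.* 34, 2024. arXiv:2211.12037.
15. Y. Takazawa and T. Sei. Consistency of nonparametric density estimators in CAT(0) orthant space. arXiv:2510.18290, 2025.
16. L. Tartar. Some remarks on separately convex functions. In *Microstructure and Phase Transition*. Springer, 1993.
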